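\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Nr}{N_{\rm r}}
\newcommand{\Nl}{N_{\rm l}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal receptor arrays for mixtures that differ in one ligand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two odors can share most of their molecules and still need to be told apart. Zwicker, Murugan, and Brenner estimated how well threshold receptors with log-normal sensitivities do this. We determine how much better any sensitivity distribution can do, measured by the mean Hamming distance between responses to mixtures that differ in one ligand. Mixture components are drawn independently and have equal concentrations. For exchanging a ligand at a given concentration, we find the exact optimum under any cap on each receptor's fraction of inhibitory ligands. Here the number of shared ligands may be binomial, Poisson, or negative binomial with at most geometric dispersion. Without inhibition, an optimal receptor has uniformly distributed sensitivities to a fraction $1/(1+\sqrt F)$ of the ligands and ignores the rest, where $F$ is the Fano factor of that number. We also obtain a trade-off between concentration resolution and mixture size that holds for all excitatory arrays and is sharp for large mixtures and wide concentration ranges. With a fixed positive inhibitory fraction, the largest discriminable mixture instead grows quadratically with the number of receptors, and we find the asymptotically exact prefactor.
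\end{abstract}

Animals identify odors from the joint activity of many broadly tuned receptors~\cite{Malnic}. This code deteriorates as mixtures grow. Humans stop noticing the absence of one component at about 15 components~\cite{Jinks}, and unrelated mixtures of about 30 components smell alike~\cite{Weiss}. To interpret such numbers, or to design an artificial nose, one needs to know which limits come from particular sensitivities and which hold for every array of a given size.

Existing estimates start from a chosen family of sensitivities. Koulakov, Gelperin, and Rinberg~\cite{Koulakov} used the log-uniform thresholds of Hopfield~\cite{Hopfield} and let a mixture activate the union of the receptors that its components activate. Zwicker, Murugan, and Brenner~\cite{ZMB} let excitations add and studied log-normal sensitivities. They found that the width of the distribution trades concentration resolution against mixture discrimination. For the measured width, they predicted that mixtures can be discriminated up to about 20 ligands, and over less than a decade of concentration. Later work showed that global inhibition makes responses independent of concentration~\cite{Zwicker} and that antagonism between ligands improves discrimination in a biophysical model~\cite{Reddy}. Maximizing information was found to favor sparse matrices and odor-evoked inhibition~\cite{Qin}.

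These studies do not bound the discrimination that other sensitivities could achieve. The theory of Boolean functions gives the order of magnitude when signs are unrestricted. Resampling one of $s$ independent, identically distributed terms moves their sum across a threshold with probability $O(s^{-1/2})$~\cite{ODonnell,Blais}, and centered Gaussian terms reach this order~\cite{Charikar}. Receptors, however, may be inhibited by only a few ligands or by none, and they face mixtures whose size and concentration vary.

We here optimize over all sensitivity distributions under these constraints. We use the model and the mean Hamming distance of Ref.~\cite{ZMB}, for mixtures of independently drawn, equally concentrated components that differ in one ligand. We prove three results:
\begin{enumerate}
\item For a standard family of mixture-size distributions and a given concentration, an exchanged ligand is detected best by sensitivities that are uniformly distributed apart from a gap and a peak at zero. This is exact at finite mixture size.
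\item Without inhibition, concentration resolution and mixture size draw on a common budget of receptors. For large mixtures and wide concentration ranges, each mixture component costs as much as $\ee\approx2.72$ resolvable concentration steps.
\item With a fixed inhibitory fraction $0<\beta\le\frac12$, the largest mixture in which a missing ligand is noticed scales as $\beta(1-\beta)$ times the squared number of receptors. Large arrays can reach the sharp prefactor together with the best resolution available at that $\beta$.
\end{enumerate}
We first set up the model and then take these results in turn. All proofs are in the Supplemental Information (SI).

\section{Results}

An array consists of $\Nr$ receptors with sensitivities $S_{ni}$. An odor with ligand concentrations $c_i$ evokes the activities
\begin{equation}
a_n=\ind\Bigl[\sum_i S_{ni}c_i\ge1\Bigr],
\label{eq:model}
\end{equation}
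where $\ind$ is the indicator function. We call ligand $i$ inhibitory for receptor $n$ if $S_{ni}<0$. Negative entries arise, for instance, from competitive binding with affinities $k_i$ and efficacies $E_i$. The response $\sum_iE_ik_ic_i/(1+\sum_ik_ic_i)$ reaches a level $\vartheta>0$ exactly when $\sum_i(E_i/\vartheta-1)k_ic_i\ge1$.

We assume that all components of a mixture have the same concentration $c$, and that the sensitivities of receptor $n$ to the components are independent samples from a distribution $P_n$. The $P_n$ are arbitrary, and different receptors need not be independent. This covers the averages over random matrices used in Ref.~\cite{ZMB}. It also covers every fixed matrix if components are drawn independently with arbitrary frequencies, a repeated ligand counting repeatedly. We write $\beta_n$ for the weight of $P_n$ on negative values and $\bar\beta$ for the mean of the $\beta_n$. An array is \emph{excitatory} if $\bar\beta=0$.

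A mixture of $s$ ligands can be altered by removing one ligand or by exchanging it for a new one. We denote the resulting mean Hamming distances between activity patterns by $g_s(c)$ and $h_s(c)$, respectively. Following Ref.~\cite{ZMB}, a change counts as noticeable if the mean distance is at least $\eta\ge1$. We abbreviate $N=\Nr/\eta$ and define
\begin{equation}
s_{\max}(c)=\sup\{M: g_1,\dots,g_M\ge\eta\},\qquad
\hat s_{\max}(c)=\sup\{M: h_1,\dots,h_M\ge\eta\}.
\end{equation}
For excitatory arrays, $g_s$ is the mean number of receptors recruited by the last ligand, so $s_{\max}$ is the maximal mixture size of Ref.~\cite{ZMB}.

The mean number of receptors activated by an isolated ligand is $g_1(c)$. The array has \emph{resolution $R$} on the window $[c_0,\zeta c_0]$, with $\zeta>1$, if
\begin{equation}
g_1(c')-g_1(c)\ge\eta R\ln(c'/c)\qquad\text{for } c_0\le c<c'\le\zeta c_0 .
\label{eq:resolution}
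\end{equation}
The window then contains $R\ln\zeta$ noticeable concentration steps. Since an isolated inhibitory ligand activates nothing, every array obeys
\begin{equation}
R\ln\zeta\le(1-\bar\beta)N .
\label{eq:Rmax}
\end{equation}

\subsection{Optimal sensitivity distributions}

We first ask which sensitivities best reveal an exchanged ligand at a given concentration. The two mixtures share a random number $K$ of ligands, independent of the sensitivities, with mean $m>0$ and Fano factor $F=\var(K)/m$. We take $K$ to be binomial ($F<1$), Poisson ($F=1$), or negative binomial ($F>1$). The Poisson case describes rare ligands that occur independently, while $F>1$ describes ligands that tend to occur together. The quantity to maximize is $\bar h=\mean{h_{K+1}}$.

For a permitted inhibitory fraction $0\le\beta\le\frac12$, we define
\begin{equation}
\gamma=\frac{1-2\beta}{1+\sqrt{2\beta+(1-2\beta)/F}},\qquad
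\xi=1-\beta-\gamma,\qquad
t=\frac{(m+1-F)\,\gamma^2}{2F}.
\label{eq:parameters}
\end{equation}
Let $Y,Y_1,Y_2,\dots$ be independent variables with the following distribution:
\begin{equation}
\text{weight $\gamma$ at zero,}\qquad
\text{density $1$ on } [-\beta-\gamma,\,-\gamma]\cup[0,\,\xi].
\label{eq:law}
\end{equation}
We write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:exact}
Let $K$ be binomial, Poisson, or negative binomial with $0<F\le m+1$, and let $0\le\beta\le\frac12$. At every concentration $c$, every array with all $\beta_n\le\beta$ obeys
\begin{equation}
\bar h\le h^*=4\Nr\left\langle\frac{(Y_1+\dots+Y_{K+1}-t)_+}{K+1}\right\rangle .
\label{eq:optimum}
\end{equation}
If $t>0$, sensitivities distributed as $Y/(ct)$ attain $h^*$. No other distribution does so when $F\ge1$ and $t\ge1$. If $t=0$, sensitivities distributed as $GY$ approach $h^*$ as $G\to\infty$. The bound for $\beta=\frac12$ holds without any restriction on the $\beta_n$.
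\end{theorem}

The limiting case $F=m+1$ is the geometric distribution. The proof rests on the fact that the distance is linear in a receptor's response once the ligands are ranked by sensitivity, see SI. The condition that a non-inhibitory ligand cannot switch a receptor off is also linear, so it can be imposed with Lagrange multipliers. For the size distributions above, the multipliers combine into a threshold $t$ that is the same for all mixture sizes. The best monotone response is therefore itself of the form~\eqref{eq:model}.

\paragraph{Optimal sparsity}
An optimal receptor is inhibited by a fraction $\beta$ of the ligands, excited by a fraction $\xi$, and ignores the others. Its excitatory sensitivities extend down to zero, whereas for $\beta<\frac12$ it has no weak inhibitors. Without inhibition, Eq.~\eqref{eq:parameters} gives
\begin{equation}
\xi=\frac{1}{1+\sqrt F}.
\label{eq:sparsity}
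\end{equation}
At fixed $F$, the mean mixture size only sets the scale of the sensitivities. For Poisson mixtures, half of all sensitivities vanish, however large the mixtures are. This differs from the sparsity $(\ln2)/s$ that Ref.~\cite{ZMB} obtained by maximizing information over random binary matrices.

\paragraph{Comparison with log-normal sensitivities}
As $m\to\infty$ at fixed $F$ and $\beta$, the optimal receptors are active for half of the mixtures, and
\begin{equation}
h^*\sim\Nr\sqrt{\frac{8V}{\pi m}},\qquad
V=\frac1{12}-\frac{\gamma^3}{3}+\Bigl(1-\frac1F\Bigr)\frac{\gamma^4}{4},
\label{eq:large}
\end{equation}
see SI. In the same limit, log-normal sensitivities whose logarithm has fixed standard deviation $\lambda$ give
\begin{equation}
\sup_c\bar h\sim\Nr\sqrt{\frac{2}{\pi m}}\;\frac{\erf(\lambda/2)}{\sqrt{\ee^{\lambda^2}-1+F}} .
\label{eq:lognormal}
\end{equation}
For Poisson mixtures and the measured width $\lambda\approx1.1$~\cite{ZMB}, the prefactor of $\Nr/\sqrt m$ is $0.245$. The optimal prefactors are $0.326$ without inhibition and $0.461$ with unrestricted inhibition. At its best concentration, the log-normal array can thus be improved by factors of $1.33$ and $1.88$, respectively, and no further.

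\paragraph{Finite sets of ligands}
The same structure is exactly optimal for a fixed matrix and mixtures without repeated ligands. For this statement only, we replace independent draws by the uncorrelated binary mixtures of Ref.~\cite{ZMB} with equal ligand frequencies.

\begin{proposition}\label{prop:finite}
Choose two distinct ligands uniformly among $\Nl\ge2$. Form two mixtures by adding one or the other to a common background, which contains each remaining ligand independently with probability $0<p<1$. Let $w_j=2j-\Nl-1$, and set $q_j=w_j$ for $j\le b$ and $q_j=(w_j)_+$ for $j>b$. Among receptors with at most $b$ inhibitory ligands, the largest probability of responding differently to the two mixtures is
\begin{equation}
\frac{2\bigl\langle\bigl(\sum_jq_j(x_j-p)\bigr)_+\bigr\rangle}{\Nl(\Nl-1)\,p(1-p)},
\label{eq:finite}
\end{equation}
where $x_1,\dots,x_{\Nl}\in\{0,1\}$ are independent with mean $p$. It is attained by sensitivities proportional to $q_j$.
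\end{proposition}

\subsection{Trade-off between resolution and mixture size in excitatory arrays}

The excitatory optimum of Theorem~\ref{thm:exact} is tuned to one concentration. This is unavoidable, because every excitatory array satisfies the sum rule
\begin{equation}
\int_0^\infty\theta\ee^{-\theta y}\,g_s(1/y)\,dy=\sum_n\phi_n^{\,s-1}(1-\phi_n),\qquad
\phi_n=\int\ee^{-\theta x}\,dP_n(x),
\label{eq:sumrule}
\end{equation}
for all $\theta>0$, see SI. The right side is the distance for binary sensitivities with sparsities $1-\phi_n$. Averaged over concentrations in this way, graded sensitivities have no advantage over binary ones. In particular, for fixed $\zeta$ and $F$, the distance $\bar h$ drops to $O(\Nr/m)$ somewhere in every window.

The sum rule also determines how mixture size competes with resolution.

\begin{theorem}\label{thm:budget}
Suppose that an excitatory array has resolution $R\ge0$ on $[c_0,\zeta c_0]$ and that $s_{\max}(c)\ge M\ge1$ throughout this window. Then, with $\theta=\min(M,\zeta)^{-1/2}$,
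\begin{equation}
R\ln\zeta+(1-3\theta)\,\ee M\le(1+8\theta)\,N .
\label{eq:budget}
\end{equation}
Conversely, such an array exists whenever $R\ln\zeta+\ee M\le N-1/\eta$.
\end{theorem}

For large $M$ and $\zeta$, the boundary of the attainable region is therefore the line
\begin{equation}
R\ln\zeta+\ee\,s_{\max}=\frac{\Nr}{\eta}.
\label{eq:line}
\end{equation}
It is reached by two separate populations. One has log-uniform sensitivities and measures concentration, while the other has sparse binary sensitivities and detects mixture components. Both ingredients are known~\cite{Hopfield,Koulakov}. Theorem~\ref{thm:budget} shows that, to leading order, nothing is gained by receptors that serve both purposes.

For $\Nr=300$ and $\eta=1$, binary sensitivities give $s_{\max}\ge110$ at all $c\ge c_0$, compared with the estimate of about 20 in Ref.~\cite{ZMB}. Even at a single concentration, no excitatory array exceeds $s_{\max}=N$, since each receptor can be recruited only once.

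\subsection{Arrays with inhibitory ligands}

Inhibition allows a receptor to switch many times as a mixture grows. We now constrain only the mean inhibitory fraction, so inhibition may be spread unevenly over the array.

\begin{theorem}\label{thm:inhibition}
Fix $0<\beta\le\frac12$ and let $N=\Nr/\eta\to\infty$. Uniformly over all concentrations and all arrays with $\bar\beta\le\beta$,
\begin{align}
s_{\max}&\le(1+o(1))\,\frac2\pi\,\beta(1-\beta)\,N^2,
\label{eq:smax}\\
\hat s_{\max}&\le(1+o(1))\,\frac8\pi\Bigl(\beta-\frac{4\sqrt2}{3}\beta^{3/2}+\beta^2\Bigr)N^2 .
\label{eq:shat}
\end{align}
For fixed $c_0>0$ and $\zeta>1$, each bound is attained up to a factor $1+o(1)$, at all $c\ge c_0$ simultaneously, by an array with $\bar\beta\le\beta$. On $[c_0,\zeta c_0]$, the array attaining~\eqref{eq:smax} also has $R\ln\zeta=(1-\beta-o(1))N$. The array attaining~\eqref{eq:shat} has $R\ln\zeta=(1-\sqrt{2\beta}-o(1))N$.
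\end{theorem}

The first array reaches the limits~\eqref{eq:Rmax} and~\eqref{eq:smax} together. At a fixed positive inhibitory fraction, resolution and $s_{\max}$ thus no longer compete to leading order. In this array, excitation and inhibition balance on average in almost all receptors. Their gains are spread over the window, which resolves the concentration of isolated ligands and hardly affects the response to large mixtures. In the second array, the zero entries of the optimal distribution are replaced by weak sensitivities that measure concentration.

\section{Discussion}

We determined how far the mixture discrimination of Ref.~\cite{ZMB} can be improved when mixtures differ in one ligand. At the best concentration, the gain from changing the shape of an excitatory sensitivity distribution is modest: one third for large Poisson mixtures. The trade-off with concentration resolution, found there for log-normal arrays, holds for all excitatory arrays and takes the asymptotic form~\eqref{eq:line}. The large gain comes from inhibition. If one ligand in ten is inhibitory, the optimal $s_{\max}$ grows as $0.057N^2$, while the best resolution falls by only a tenth. This gives a sharp limit, within the threshold model, to the benefit of antagonism reported in Ref.~\cite{Reddy}.

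The optimal distribution has a peak at zero although we imposed no cost on binding. Sign constraints produce a similar peak in the weights of a perceptron at maximal storage capacity~\cite{Brunel}, and sparsity also emerges from maximizing olfactory information~\cite{Qin}. Here the weight of the peak is known exactly and is set by the fluctuations of mixture size and the available inhibition. Measured sensitivities look log-normal rather than uniform~\cite{ZMB}, which suggests that natural receptors are not optimized for this task alone. Equation~\eqref{eq:law} may apply more directly to artificial arrays that work at a controlled concentration.

The upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:inhibition} extend in two ways. They hold for any nondecreasing dose-response curve with values in $[0,1]$, if distances are sums of absolute differences. They also hold if the component concentrations carry independent, identically distributed positive factors, since these can be absorbed into $P_n$. We do not claim that the bounds are attained in the latter case.

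Our results concern mean distances. They do not guarantee that every pair of mixtures is separated or that a mixture can be decoded, and they do not bound the mutual information. We also neglected chemical similarity between components and any noise beyond that represented by $\eta$. The exact optimum for mixtures that differ in several ligands remains open.

\begin{thebibliography}{99}
\bibitem{Malnic} B.~Malnic, J.~Hirono, T.~Sato, and L.~B. Buck, Combinatorial receptor codes for odors, Cell \textbf{96}, 713 (1999).
\bibitem{Jinks} A.~Jinks and D.~G. Laing, A limit in the processing of components in odour mixtures, Perception \textbf{28}, 395 (1999).
\bibitem{Weiss} T.~Weiss et al., Perceptual convergence of multi-component mixtures in olfaction implies an olfactory white, Proc. Natl. Acad. Sci. USA \textbf{109}, 19959 (2012).
\bibitem{Koulakov} A.~Koulakov, A.~Gelperin, and D.~Rinberg, Combinatorial on/off model for olfactory coding, arXiv:q-bio/0604025 (2006).
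\bibitem{Hopfield} J.~J. Hopfield, Odor space and olfactory processing: collective algorithms and neural implementation, Proc. Natl. Acad. Sci. USA \textbf{96}, 12506 (1999).
\bibitem{ZMB} D.~Zwicker, A.~Murugan, and M.~P. Brenner, Receptor arrays optimized for natural odor statistics, arXiv:1602.02974 (2016).
\bibitem{Zwicker} D.~Zwicker, Normalized neural representations of natural odors, arXiv:1608.01179 (2016).
\bibitem{Reddy} G.~Reddy, J.~D. Zak, M.~Vergassola, and V.~N. Murthy, Antagonism in olfactory receptor neurons and its implications for the perception of odor mixtures, eLife \textbf{7}, e34958 (2018).
\bibitem{Qin} S.~Qin, Q.~Li, C.~Tang, and Y.~Tu, Optimal compressed sensing strategies for an array of nonlinear olfactory receptor neurons with and without spontaneous activity, Proc. Natl. Acad. Sci. USA \textbf{116}, 20286 (2019).
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014).
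\bibitem{Blais} E.~Blais, R.~O'Donnell, and K.~Wimmer, Polynomial regression under arbitrary product distributions, Mach. Learn. \textbf{80}, 273 (2010).
\bibitem{Charikar} M.~Charikar, Similarity estimation techniques from rounding algorithms, Proc. 34th ACM Symposium on Theory of Computing, 380 (2002).
\bibitem{Brunel} N.~Brunel, V.~Hakim, P.~Isope, J.-P. Nadal, and B.~Barbour, Optimal information storage and the distribution of synaptic weights: perceptron versus Purkinje cell, Neuron \textbf{43}, 745 (2004).
\bibitem{Stuart} A.~Stuart, The correlation between variate-values and ranks in samples from a continuous distribution, Br. J. Stat. Psychol. \textbf{7}, 37 (1954).
\bibitem{Goldstein} L.~Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. \textbf{38}, 1672 (2010).
\bibitem{Petrov} V.~V. Petrov, \emph{Sums of Independent Random Variables} (Springer, 1975), Chap.~VII.
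\end{thebibliography}

\clearpage
\begin{center}
\textbf{\large Supplemental Information}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Receptor response in terms of ligand ranks}

Mean distances are sums over receptors, $h_s=\sum_nh_{n,s}$ and $g_s=\sum_ng_{n,s}$, so we can study one receptor at a time.

\subsection{Linearity of the distance}

Let $q$ be the quantile function of $P_n$. The sensitivities to the components can be written as $X_i=q(U_i)$, with independent ranks $U_i$ uniform on $(0,1)$. The response to $s$ components is
\begin{equation}
f_s=f_s(U_1,\dots,U_s)=\ind\Bigl[c\sum_{i\le s}q(U_i)\ge1\Bigr],\qquad \Phi_s=\mean{f_s}.
\end{equation}
It is symmetric, nondecreasing in each rank, and takes values in $[0,1]$. If $\beta_n\le\beta$, then $q(u)\ge0$ for $u>\beta$, and hence
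\begin{equation}
f_s\ge f_{s-1}\qquad\text{whenever } U_s>\beta .
\label{s:constraint}
\end{equation}
These properties persist if the step function is replaced by any nondecreasing function with values in $[0,1]$.

For a nondecreasing integrable function $\psi$ and independent uniform variables $U,U'$,
\begin{equation}
\mean{|\psi(U)-\psi(U')|}=\mean{\sgn(U-U')\,[\psi(U)-\psi(U')]}=4\mean{\psi(U)(U-\tfrac12)},
\label{s:gini}
\end{equation}
since $\sgn(U-U')$ has conditional mean $2U-1$ given $U$. This is the classical covariance formula for the mean difference~\cite{Stuart}. Applying it to the last argument of $f_s$ and using symmetry, we obtain
\begin{equation}
h_{n,s}=4\mean{f_s\,(U_s-\tfrac12)}=\frac4s\Bigl\langle f_s\sum_{i\le s}(U_i-\tfrac12)\Bigr\rangle .
\label{s:rank}
\end{equation}
The same kind of linearization shows that majority has the largest total influence among monotone Boolean functions~\cite{ODonnell}. We next incorporate the constraint~\eqref{s:constraint}.

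\subsection{Limited inhibition}

Fix $0\le\beta\le\frac12$ and a parameter $z\le1$, and set
\begin{equation}
r=\sqrt{1-z(1-2\beta)},\qquad\gamma=\frac{1-2\beta}{1+r},\qquad\ell=\beta+\gamma,\qquad\kappa=\frac{\gamma^2}2 .
\end{equation}
Then $z\gamma=1-r$, so $z\gamma^2-2\gamma+1-2\beta=0$. Equivalently, $\ell=\frac12+z\kappa$. We define
\begin{equation}
v(u)=(\ell-u)\,\ind[\beta<u<\ell],\qquad Q(u)=u-\ell+v(u),\qquad W_s=\sum_{i\le s}Q(U_i).
\end{equation}
The function $Q$ is nondecreasing. It vanishes on $(\beta,\ell)$ and equals $u-\ell$ elsewhere, so $Q(U)$ has the distribution~\eqref{eq:law}. Direct integration gives
\begin{equation}
\mean{v}=\kappa,\qquad\mean{Q}=(1-z)\kappa,\qquad\mean{Q^2}=\tfrac1{12}+z^2\kappa^2-\tfrac13\gamma^3 .
\label{s:moments}
\end{equation}
We insert $u-\frac12=Q(u)-v(u)+z\kappa$ into Eq.~\eqref{s:rank} and use $\mean{v(U_s)f_{s-1}}=\kappa\Phi_{s-1}$. This yields the identity
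\begin{equation}
\frac{h_{n,s}}4=\frac{\mean{f_sW_s}}s+\kappa\,(z\Phi_s-\Phi_{s-1})-D_s,\qquad
D_s=\mean{v(U_s)(f_s-f_{s-1})}.
\label{s:key}
\end{equation}
If $\beta_n\le\beta$, then $D_s\ge0$ by Eq.~\eqref{s:constraint}. If $\beta=\frac12$, then $v=0$, so $D_s=0$ for every receptor.

\section{Optimal sensitivity distributions}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Upper bound}
We choose $z=1-1/F$, so that $\gamma$ agrees with Eq.~\eqref{eq:parameters} and $t=(m/F-z)\kappa$. The binomial, Poisson, and negative binomial probabilities $\pi_k=\Pr(K=k)$ all obey
\begin{equation}
(k+1)\,\pi_{k+1}=(m/F+zk)\,\pi_k\qquad(k\ge0).
\end{equation}
Consequently, $\kappa(z\pi_{s-1}-\pi_s)=-t\,\pi_{s-1}/s$ for $s\ge1$. Shifting the index in an absolutely convergent sum gives
\begin{equation}
\kappa\sum_{s\ge1}\pi_{s-1}(z\Phi_s-\Phi_{s-1})=-t\sum_{s\ge1}\frac{\pi_{s-1}}s\,\Phi_s-\kappa\pi_0\Phi_0 .
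\end{equation}
The average of Eq.~\eqref{s:key} over $s=K+1$ is therefore
\begin{equation}
\frac{\mean{h_{n,K+1}}}4=\sum_{s\ge1}\frac{\pi_{s-1}}s\mean{f_s\,(W_s-t)}-\sum_{s\ge1}\pi_{s-1}D_s-\kappa\pi_0\Phi_0 .
\label{s:dual}
\end{equation}
The two subtracted terms are nonnegative, and $f_s(W_s-t)\le(W_s-t)_+$ because $0\le f_s\le1$. Summing over receptors proves Eq.~\eqref{eq:optimum}, including the unrestricted statement for $\beta=\frac12$.

\paragraph{Attainment}
The assumption $F\le m+1$ gives $t\ge0$. If $t>0$, the sensitivities $Q(U)/(ct)$ have inhibitory fraction $\beta$ and response $f_s=\ind[W_s\ge t]$. This response has $\Phi_0=0$ and $f_s(W_s-t)=(W_s-t)_+$. It also has $D_s=0$, since $Q$ vanishes wherever $v$ does not. Equation~\eqref{s:dual} thus gives equality. If $t=0$, the same holds for $f_s=\ind[W_s>0]$. This is the pointwise limit of the responses with sensitivities $GQ(U)$, and the distances converge by dominated convergence.

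\paragraph{Uniqueness}
Let $F\ge1$ and $t\ge1$, and suppose that an array attains $h^*$. Then each receptor attains its own bound. All $\pi_k$ are positive and $W_s$ has no atom at $t$, so Eq.~\eqref{s:dual} forces $f_s=\ind[W_s\ge t]$ almost surely for every $s$.

Put $\tilde Q=ct\,q$, and let $C$ be the set of points at which both $Q$ and $\tilde Q$ are continuous. Its complement in $(0,1)$ is countable. For $u_1,\dots,u_s\in C$, not necessarily distinct, the sums $\sum_iQ(u_i)$ and $\sum_i\tilde Q(u_i)$ cannot lie strictly on opposite sides of $t$. Otherwise they would do so on a neighborhood of positive measure.

Take $u'\in C$ with $u'>\ell$, and write $\epsilon=Q(u')$ and $\tilde\epsilon=\tilde Q(u')$. Using $k$ copies of $u'$, we see that $k\epsilon<t$ implies $k\tilde\epsilon\le t$ and that $k\epsilon>t$ implies $k\tilde\epsilon\ge t$. Hence $\tilde\epsilon/\epsilon\to1$ as $u'\downarrow\ell$. Now take any $u\in C$, noting that $Q(u)<1\le t$. Combine $u$ with $k$ copies of $u'$, choosing $k\epsilon$ first just below and then just above $t-Q(u)$. In the limit $u'\downarrow\ell$, the number $\tilde Q(u)+t-Q(u)$ is both at most and at least $t$. Thus $\tilde Q=Q$ on $C$, which determines $P_n$. \qed

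\subsection{Large mixtures}

Let $X=q(U)$ have a fixed distribution with mean $\mu$ and finite positive variance, and let $X'$ be an independent copy. We take $m\to\infty$ at fixed $F$, and also allow $K=m$, for which $F=0$. Set $V_X=\var(X)+F\mu^2$. Consider the responses $\ind[\sum_iX_i\ge t_m]$, with thresholds such that $(t_m-m\mu)/\sqrt{mV_X}\to\tau\in[-\infty,\infty]$. We claim that
\begin{equation}
\sqrt m\,\mean{h_{n,K+1}}\to\frac{\mean{|X-X'|}}{\sqrt{2\pi V_X}}\;\ee^{-\tau^2/2}.
\label{s:clt}
\end{equation}
By Eq.~\eqref{s:rank}, the left side equals $4\mean{A_m\ind[B_m\ge(t_m-m\mu)/\sqrt m]}$, where
\begin{equation}
A_m=\frac{\sqrt m}{K+1}\sum_{i\le K+1}(U_i-\tfrac12),\qquad
B_m=\frac1{\sqrt m}\Bigl(\sum_{i\le K+1}X_i-m\mu\Bigr).
\end{equation}
For our size distributions, $(K-m)/\sqrt m$ is asymptotically normal with variance $F$. Applying the central limit theorem conditionally on $K$ shows that $(A_m,B_m)$ converges to a centered Gaussian pair $(A,B)$. It has $\var(B)=V_X$ and $\cov(A,B)=\cov(U,X)=\frac14\mean{|X-X'|}$, by Eq.~\eqref{s:gini}. Chebyshev's inequality gives $\Pr(K<m/2)\le4F/m$, and hence
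\begin{equation}
\mean{(K+1)^{-1}}\le(2+4F)/m .
\label{s:inverse}
\end{equation}
Thus $\mean{A_m^2}$ is bounded, and the expectations converge by uniform integrability. The Gaussian integral $\mean{A\,\ind[B\ge\tau\sqrt{V_X}]}=\cov(A,B)\,\ee^{-\tau^2/2}/\sqrt{2\pi V_X}$ proves Eq.~\eqref{s:clt}.

For the optimum $X=Q(U)$, we have $\mu=\kappa/F$, so $t-m\mu$ is bounded. Hence $\tau=0$ and the mean activity tends to $\frac12$. Since $Qv=0$ and $z\kappa=(F-1)\mu$,
\begin{equation}
\cov(U,Q)=\mean{Q^2}+z\kappa\mu=V_X=\tfrac1{12}-\tfrac13\gamma^3+z\kappa^2 ,
\end{equation}
which gives Eq.~\eqref{eq:large}. For log-normal $X$, we have $\mean{|X-X'|}=2\mu\erf(\lambda/2)$ and $\var(X)=\mu^2(\ee^{\lambda^2}-1)$. Every sequence of thresholds has a subsequence along which $\tau$ exists, and $\tau=0$ is best. This gives Eq.~\eqref{eq:lognormal}.

\subsection{Proof of Proposition~\ref{prop:finite}}

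We number the ligands by increasing sensitivity and write $f$ for the response to the mixture with presence indicators $x_1,\dots,x_{\Nl}$. For $i<j$, exchanging ligand $i$ for ligand $j$ cannot decrease the response. The two responses therefore differ with probability $\mean{f\,(x_j-x_i)}/[p(1-p)]$. Since $\sum_{i<j}(x_j-x_i)=\sum_jw_jx_j$ and $\sum_jw_j=0$, the average over pairs is
\begin{equation}
\frac{2\,\mean{f\sum_jw_j(x_j-p)}}{\Nl(\Nl-1)\,p(1-p)}.
\end{equation}
For $j>b$, the response is nondecreasing in $x_j$, so $\mean{f\,(x_j-p)}\ge0$. Replacing $w_j$ by $q_j$ thus cannot decrease this expression, and $0\le f\le1$ gives the bound~\eqref{eq:finite}.

Both steps are equalities for $f=\ind[\sum_jq_jx_j>p\sum_jq_j]$, which does not depend on $x_j$ when $q_j\ne w_j$. The $q_j$ are nondecreasing, at most $b$ are negative, and $\sum_jq_j\ge0$. As there are finitely many mixtures, the strict inequality is equivalent to $\sum_jq_jx_j\ge t'$ for some $t'>0$. The sensitivities $q_j/(ct')$ realize this response. \qed

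\section{Excitatory arrays}

\subsection{Sum rule}

Let $Z_s=X_1+\dots+X_s$ with $X_i\ge0$. At concentration $1/y$, we have $g_{n,s}=\Pr(Z_{s-1}<y\le Z_s)$. Integrating against $\theta\ee^{-\theta y}$ gives $\mean{\ee^{-\theta Z_{s-1}}-\ee^{-\theta Z_s}}=\phi_n^{s-1}(1-\phi_n)$, which proves Eq.~\eqref{eq:sumrule}.

We choose units such that $\zeta c_0=1$, so the window becomes $1\le y\le\zeta$. The triangle inequality gives $h_s\le2g_s$, and $\phi^{s-1}(1-\phi)\le1/s$. Using the sum rule with $\theta=1$ and Eq.~\eqref{s:inverse}, the infimum of $\bar h$ over the window is at most $2\Nr(2+4F)/[m(\ee^{-1}-\ee^{-\zeta})]$, as claimed in the main text.

\subsection{Proof of Theorem~\ref{thm:budget}}

\paragraph{Upper bound}
Let $\rho_n$ be the weight of $P_n$ on $[1,\infty)$. Equation~\eqref{eq:resolution} implies $\eta R\ln\zeta\le\sum_n\rho_n$. This settles the case $M=1$, where $\theta=1$, so let $M\ge2$. We set
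\begin{equation}
x_n=(M-1)(1-\phi_n),\qquad L=(M-1)(1-\ee^{-\theta}).
\end{equation}
Then $(M-1)\phi_n^{M-1}(1-\phi_n)\le x_n\ee^{-x_n}$. Moreover, $1-\phi_n\ge\rho_n(1-\ee^{-\theta})$, so $\rho_n\le\min(1,x_n/L)$. We use the inequality
\begin{equation}
x\ee^{1-x}+\min(1,x/L)\le1+2/L\qquad(x\ge0).
\label{s:elementary}
\end{equation}
It holds for $x\le2$ because $x\ee^{1-x}\le1$, and for $x\ge L$ because $x^2\ee^{1-x}\le4/\ee<2$. On any remaining interval $[2,L]$, the left side is convex and is thus bounded by its values at the endpoints.

Since $g_M\ge\eta$ throughout the window, the sum rule gives
\begin{equation}
\sum_n\phi_n^{M-1}(1-\phi_n)\ge\eta\,(\ee^{-\theta}-\ee^{-\theta\zeta})\ge\eta\,(1-2\theta),
\end{equation}
where we used $\ee^{-\theta\zeta}\le1/(\theta\zeta)\le\theta$. Summing Eq.~\eqref{s:elementary} over receptors and dividing by $\eta$, we find
\begin{equation}
\ee\,(M-1)(1-2\theta)+R\ln\zeta\le(1+2/L)\,N .
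\end{equation}
Finally, $M\theta\ge1$ implies $(M-1)(1-2\theta)\ge M(1-3\theta)$, and $M\theta^2\ge1$ implies $L\ge M\theta/4\ge1/(4\theta)$. This proves Eq.~\eqref{eq:budget}.

\paragraph{Construction}
We give $\lceil\ee M\eta\rceil$ receptors the sensitivity $1/c_0$ with probability $1/M$, and zero otherwise. For all $c\ge c_0$ and $s\le M$, these receptors alone yield
\begin{equation}
g_s\ge\ee M\eta\cdot\frac1M\Bigl(1-\frac1M\Bigr)^{s-1}\ge\eta .
\label{s:binary}
\end{equation}
At least $\Nr-\ee M\eta-1\ge\eta R\ln\zeta$ receptors remain. We choose their inverse sensitivities log-uniformly on $[c_0,\zeta c_0]$, which gives Eq.~\eqref{eq:resolution}. \qed

\section{Arrays with inhibitory ligands}

\subsection{Upper bounds in Theorem~\ref{thm:inhibition}}

We use the mean central limit theorem~\cite{Goldstein}. For independent copies $T_i$ of a centered variable $T$ with variance $\sigma^2>0$, it bounds the $L^1$ distance between the distribution functions of $\sum_{i\le s}T_i/(\sigma\sqrt s)$ and of a standard normal variable by $\mean{|T|^3}/(\sigma^3\sqrt s)$. Since $x_+$ is $1$-Lipschitz, it follows for bounded $T$ that
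\begin{equation}
\Bigl\langle\Bigl(\sum_{i\le s}T_i\Bigr)_+\Bigr\rangle\le\sigma\sqrt{\frac s{2\pi}}+\sup|T| .
\label{s:mean}
\end{equation}
This also holds for $\sigma=0$.

\paragraph{Exchanging a ligand}
We apply Eq.~\eqref{s:key} with $z=1$ and with $\beta$ replaced by $b_n=\min(\beta_n,\frac12)$. For a value $b$ of this parameter, $\gamma=1-\sqrt{2b}$. By Eq.~\eqref{s:moments}, $Q$ is then centered, with variance
\begin{equation}
\sigma_b^2=\frac1{12}-\frac{\gamma^3}3+\frac{\gamma^4}4=\int_0^b\bigl(1-\sqrt{2x}\bigr)^2dx=b-\frac{4\sqrt2}3b^{3/2}+b^2 .
\end{equation}
The integrand is nonnegative and decreasing on $[0,\frac12]$. Thus $\sigma_b^2$, and with it $\sigma_b$, is increasing and concave. Since $|Q|\le1$, Eqs.~\eqref{s:key} and~\eqref{s:mean} give
\begin{equation}
h_{n,s}\le\sigma_{b_n}\sqrt{\frac8{\pi s}}+\frac4s+4\kappa\,(\Phi_s-\Phi_{s-1}),\qquad0\le4\kappa\le2 .
\label{s:hbound}
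\end{equation}

\paragraph{Removing a ligand}
Let $\chi_i=-1$ if $X_i<0$ and $\chi_i=1$ otherwise. The variables $T_i=\chi_i-(1-2\beta_n)$ are centered, have variance $4\beta_n(1-\beta_n)$, and obey $|T_i|\le2$. Since $|f_s-f_{s-1}|=\chi_s(f_s-f_{s-1})$,
\begin{align}
g_{n,s}&=\frac1s\Bigl\langle f_s\sum_{i\le s}T_i\Bigr\rangle+(1-2\beta_n)(\Phi_s-\Phi_{s-1})\notag\\
&\le\sqrt{\frac{2\beta_n(1-\beta_n)}{\pi s}}+\frac2s+(1-2\beta_n)(\Phi_s-\Phi_{s-1}).
\label{s:gbound}
\end{align}
The function $\sqrt{b(1-b)}$ is concave on $[0,1]$ and increasing on $[0,\frac12]$.

\paragraph{Averaging over sizes}
Write $\Gamma=\sigma_\beta\sqrt{8/\pi}$ for exchange and $\Gamma=\sqrt{2\beta(1-\beta)/\pi}$ for removal. Suppose that the respective distance is at least $\eta$ for all $s\le M$, where $M\ge2$. We average Eq.~\eqref{s:hbound} or~\eqref{s:gbound} over all receptors and over the $j=\lfloor M^{3/4}\rfloor$ sizes $M-j<s\le M$. For each receptor, the differences $\Phi_s-\Phi_{s-1}$ telescope to a number in $[-1,1]$. Jensen's inequality and $\bar\beta\le\beta$ then give
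\begin{equation}
\frac1N\le\frac\Gamma{\sqrt{M-j}}+\frac4{M-j}+\frac2j=\frac\Gamma{\sqrt M}+O(M^{-3/4}).
\end{equation}
For any fixed $\epsilon>0$ and large $N$, this fails at $M=\lceil(1+\epsilon)\Gamma^2N^2\rceil$. This proves Eqs.~\eqref{eq:smax} and~\eqref{eq:shat}.

\subsection{Constructions for Theorem~\ref{thm:inhibition}}

Fix $0<\epsilon<\frac12$ and let $M=\lfloor(1-2\epsilon)^2\Gamma^2N^2\rfloor$. For each of the two tasks, we construct receptors with inhibitory fraction $\beta$ that change their response with probability at least
\begin{equation}
(1-\epsilon)\,\Gamma/\sqrt s\qquad\text{for all } c\ge c_0\text{ and } s_0\le s\le M,
\label{s:target}
\end{equation}
where $s_0\ge2$ does not depend on $N$.

This suffices for the following reason. Sizes $s\le s_0$ are handled by $\lceil\ee s_0\eta\rceil=o(\Nr)$ binary receptors of sparsity $1/s_0$, as in Eq.~\eqref{s:binary}. These also detect exchanges, since they have $h_{n,s}=2(1-1/s_0)g_{n,s}\ge g_{n,s}$. For large $N$, the other $(1-o(1))\Nr$ receptors give a distance of at least $\eta$ for $s_0\le s\le M$, by Eq.~\eqref{s:target}. Letting $\epsilon\to0$ sufficiently slowly as $N\to\infty$ then attains the bounds.

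\paragraph{Removing a ligand}
For an integer $J$, let $\Lambda$ be log-uniform on $[1,\zeta^{1/J}]$. Choosing the case independently of $\Lambda$, set $T=\Lambda$ with probability $1-\beta$ and $T=-\Lambda(1-\beta)/\beta$ with probability $\beta$. Then $T$ is centered and bounded, has a bounded density, and satisfies
\begin{equation}
\frac{\mean{|T|}}{\sqrt{2\pi\mean{T^2}}}=\Gamma\,\frac{\mean{\Lambda}}{\sqrt{\mean{\Lambda^2}}}.
\end{equation}
We fix $J$ so large that this exceeds $(1-\epsilon)\Gamma$. We divide the available receptors into $J$ equal classes and leave any remainder silent. Class $k=1,\dots,J$ has sensitivities distributed as $T\zeta^{-k/J}/c_0$.

At any $c\ge c_0$, each of these receptors compares $\sum_iT_i$ with a threshold in $(0,\zeta]$. Given $T_s$, its response changes when $T_1+\dots+T_{s-1}$ lies in an interval of length $|T_s|$ next to the threshold. We now use the local limit theorem~\cite{Petrov}: for independent copies of a centered variable with finite variance and bounded density, the density of the standardized sum converges uniformly to the normal density. The probability of a change is therefore $(1+o(1))\mean{|T|}/\sqrt{2\pi s\mean{T^2}}$ as $s\to\infty$, uniformly over thresholds in $(0,\zeta]$. This gives Eq.~\eqref{s:target}.

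An isolated ligand is excitatory with probability $1-\beta$. Its activation concentration in class $k$ is then log-uniform on $[c_0\zeta^{(k-1)/J},c_0\zeta^{k/J}]$. These intervals tile the window, so Eq.~\eqref{eq:resolution} holds with $R\ln\zeta=(1-\beta-o(1))N$.

\paragraph{Exchanging a ligand}
We take $Q$ with $z=1$, so that $\gamma=1-\sqrt{2\beta}<1$, $\mean Q=0$, and $\cov(U,Q)=\mean{Q^2}=\sigma_\beta^2$. Let $W_s$ and $W_s'$ be the sums before and after the exchange. By Eq.~\eqref{s:clt} with $F=0$, the indicators $\ind[W_s\ge0]$ and $\ind[W_s'\ge0]$ differ with probability $(1+o(1))\Gamma/\sqrt s$. Since $\Pr(W_s=0)=\gamma^s$, there is an $s_0$ such that
\begin{equation}
\Pr(W_sW_s'<0)>(1-\epsilon)\,\Gamma/\sqrt s\qquad(s\ge s_0).
\label{s:signs}
\end{equation}
A ligand with $U\notin(\beta,\ell)$ receives the sensitivity $GQ(U)$. Every other ligand receives an independent positive sensitivity whose inverse is log-uniform on $[c_0,\zeta c_0]$.

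The summed sensitivity of $s$ ligands then lies between $GW_s$ and $GW_s+s/c_0$. At every $c\ge c_0$, the receptor is thus active if $W_s>s/(Gc_0)$ and silent if $W_s<-s/(Gc_0)$. As $G\to\infty$, the probability that $W_s$ and $W_s'$ have opposite signs and both exceed $s/(Gc_0)$ in absolute value increases to the left side of Eq.~\eqref{s:signs}. Only finitely many sizes $s\le M$ are involved, so a sufficiently large $G$ gives Eq.~\eqref{s:target}. The weak sensitivities make up a fraction $\gamma$ of the entries, so Eq.~\eqref{eq:resolution} holds with $R\ln\zeta=(1-\sqrt{2\beta}-o(1))N$. \qed

\end{document}
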